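# When Is Ranking as Easy as Classification?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A class of real-valued functions can be used to rank instances or, after thresholding, to classify them. We determine when these two uses lead to the same computational problem in the agnostic model, with arbitrary hypotheses allowed. Our first main result is that for bipartite ranking they always do: a class is efficiently learnable for ranking if and only if its threshold classifiers are efficiently learnable. Excess error $\epsilon$ in classification yields excess error $O(\epsilon)$ in ranking. Excess error $\epsilon$ in ranking yields $O(\sqrt\epsilon)$ in classification, and no black-box reduction does better. Our second main result covers all pairwise losses with positive costs on finitely many ordered labels. If $\mathrm{RP}\ne\mathrm{NP}$, the equivalence holds for every class exactly when the skew-symmetric matrix of costs has rank two. With equal costs, it therefore holds for two or three labels and fails for four. Finally, we show that it fails for proper learning, even with two labels.

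## 1 Introduction

Since ranking was first studied as a learning problem, a recurring question has been whether it differs in substance from classification. The two performance measures certainly differ: functions with the same classification error can have very different areas under the ROC curve (AUC) [2]. It does not follow that one problem can be tractable while the other is not. If that never happens, the computational theory of classification is also a theory of ranking. If it does happen, one would like to know which feature of ranking is responsible. This paper answers the question for pairwise ranking losses in the distribution-free agnostic model.

### 1.1 Previous Results

Agarwal and Roth [1] introduced a model of learnability for bipartite ranking. They showed that linear ranking functions are efficiently learnable without noise, and NP-hard to learn properly in the agnostic model. They observed that noise-free ranking with a class $\mathcal F$ is equivalent to classification with its thresholds, and stated, without an example, that the equivalence is lost in the agnostic model. They also asked which other classes admit efficient algorithms or hardness results. A substantial statistical theory has since developed (see, e.g., [3]). Our concern is computation.

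Many reductions between the two problems are known. Balcan et al. [4] and Ailon and Mohri [5] reduce ranking to the classification of *pairs*, which is a different problem from learning thresholds. Kotłowski et al. [6] and Agarwal [7] bound ranking regret by the regret of a surrogate loss, and Narasimhan and Agarwal [8] turn rankings into classifiers. The bounds of [6, 7, 8] measure regret against the best of all functions, so they do not transfer a guarantee relative to a misspecified class. Long and Servedio [9] boost the AUC when noise is absent or independent.

Guarantees relative to a class are provided by agnostic boosting [10, 11], multicalibration [12] and omniprediction [13, 14]. This work uses a classification learner to build a predictor that serves many losses. We use one of its constructions, and the passage from classification to bipartite ranking is a short step from it. It does not provide the converse.

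For more than two labels, Uematsu and Lee [15] gave a condition on the costs under which the optimal ranking is a ratio of linear functions of the label probabilities. In our notation, the condition says that the cost matrix has rank two. Finding the order that best agrees with an arbitrary preference matrix is NP-hard [16], but that result places no bound on the rank of the matrix, and so does not apply to a fixed number of labels.

### 1.2 Our Results

We first show that ranking is never easier than classification. For every class and all costs, a ranking learner with excess error $\epsilon$ yields a classification learner with excess error $O(\sqrt\epsilon)$ (Theorem 1). A weak ranking learner is enough. The obstacle is that a function may have a good threshold and yet have AUC exactly $1/2$, so that a ranking learner is free to ignore it. We overcome this by adding the same point mass to the positive and the negative distribution. The square root is optimal among black-box reductions (Theorem 2).

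Conversely, a classification learner yields a ranking learner with only a constant-factor loss in accuracy (Theorem 3). This reduction is efficient when the cost matrix has rank two, which includes the bipartite case. Thus, with arbitrary hypotheses, the question of [1] has the same answer for every class as the corresponding question about classification. It also follows that weak and strong agnostic bipartite ranking are equivalent.

We then show that rank two is the exact boundary. For every other cost matrix, ranking is NP-hard for a class whose classification problem is trivial, however the learner represents its ranking function (Theorem 4). Lastly, the assertion of [1] is correct for efficient *proper* learning (Theorem 5).

### 1.3 Organization

Sections 2 and 3 define the problem and the learning model. Section 4 obtains classification learners from ranking learners, and Section 5 goes in the opposite direction. Section 6 establishes the limits of the equivalence.

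## 2 The Ranking Problem

Fix $K\ge2$ ordered labels and positive rational costs $c_{ab}$, for $a>b$, that sum to one. These are constants throughout. Instances with label $a$ are drawn from an unknown distribution $\mathcal D_a$ on $X$, and larger labels should be ranked higher. All functions are assumed measurable.

For $f:X\to\mathbb R$ and finite signed measures $P,Q$ on $X$, put
$$B_f(P,Q)=\iint \operatorname{sgn}\big(f(x)-f(x')\big)\,dP(x)\,dQ(x'),$$
with $\operatorname{sgn}0=0$. This form is bilinear and antisymmetric. The *ranking error* of $f$ is
$$R(f)=\frac{1-A(f)}2,\qquad\text{where}\qquad A(f)=\sum_{a>b}c_{ab}\,B_f(\mathcal D_a,\mathcal D_b).$$
It is the cost-weighted probability of misordering a pair, with ties broken at random. For $K=2$ it is the error studied in [1], namely one minus the AUC.

The *cost matrix* $\Omega$ is the skew-symmetric $K\times K$ matrix with $\Omega_{ab}=c_{ab}$ for $a>b$. Its rank is even and positive. The rank is two if and only if
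$$\Omega_{ij}\Omega_{kl}-\Omega_{ik}\Omega_{jl}+\Omega_{il}\Omega_{jk}=0\qquad\text{for all }i,j,k,l.\tag{1}$$
This holds whenever $K\le3$, and for every $K$ when $c_{ab}$ is proportional to $a-b$. It fails for equal costs when $K\ge4$.

For $t\in[-\infty,\infty]$, let $h_{f,t}(x)$ be $1$ if $f(x)>t$ and $-1$ otherwise. The *threshold class* $\mathcal H(\mathcal F)$ consists of all $h_{f,t}$ with $f\in\mathcal F$. For a signed measure $\mu$, write
$$\|\mu\|_f=\sup_t\Big|\int h_{f,t}\,d\mu\Big|,\qquad \|\mu\|_{\mathcal F}=\sup_{f\in\mathcal F}\|\mu\|_f.$$
The function $\operatorname{sgn}(f-t)$ is the average of $h_{f,t}$ and $\lim_{s\uparrow t}h_{f,s}$. Hence, for every nonnegative measure $Q$,
$$|B_f(\mu,Q)|\le\|\mu\|_f\,Q(X).\tag{2}$$

## 3 Learnability

**Definition 1 (Learners).** An *$\epsilon$-ranking learner* for $\mathcal F$ is a randomized algorithm that, given independent examples from arbitrary $\mathcal D_1,\dots,\mathcal D_K$, returns with probability at least $2/3$ a function $g$ with
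$$R(g)\le\inf_{f\in\mathcal F}R(f)+\epsilon.$$
An *$\epsilon$-classification learner* for $\mathcal F$ is given examples from an arbitrary distribution on $X\times\{-1,1\}$. With probability at least $2/3$, it returns a classifier whose error exceeds the infimum over $\mathcal H(\mathcal F)$ by at most $\epsilon$. A learner is *proper* if its output lies in $\mathcal F$ or $\mathcal H(\mathcal F)$, respectively.

**Definition 2 (Weak Ranking Learner).** Let $0<\gamma\le\epsilon<1$. An *$(\epsilon,\gamma)$-weak ranking learner* for $\mathcal F$ returns, with probability at least $2/3$, a function $g$ with $R(g)\le\frac12-\gamma$ whenever some $f\in\mathcal F$ has $R(f)\le\frac12-\epsilon$.

In particular, an $\epsilon$-ranking learner is $(2\epsilon,\epsilon)$-weak.

As in [1], we study running time for graded classes $\mathcal F=\bigcup_d\mathcal F_d$. The domain $X_d$ of $\mathcal F_d$ has instances of polynomially many bits. Unless properness is specified, a hypothesis may be any circuit.

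**Definition 3 (Efficient Learnability).** A graded class is *efficiently learnable* for ranking, or for classification, if one algorithm, given $d$ and $\epsilon$, is an $\epsilon$-learner of that kind for $\mathcal F_d$ and always halts in time $\mathrm{poly}(d,1/\epsilon)$. It is *efficiently weakly learnable* for ranking if the same holds for $(\epsilon,\gamma)$-weak learners with $1/\gamma=\mathrm{poly}(d,1/\epsilon)$.

The model of [1] also has a confidence parameter and a parameter for the proportion of positive examples. Neither affects efficient learnability. Confidence can be raised by repetition and validation, and an unbalanced sample can be balanced by discarding examples.

## 4 From Ranking to Classification

Let $\kappa=\sum_{b<K}c_{Kb}$. Then $0<\kappa\le1$, and $\kappa=1$ in the bipartite case.

**Theorem 1.** *For every $\Omega$ and $\mathcal F$, an $(\epsilon,\gamma)$-weak ranking learner for $\mathcal F$ can be converted into a $36\sqrt{\epsilon/\kappa}$-classification learner for $\mathcal F$. The conversion makes $\mathrm{poly}(1/\gamma)$ calls. Its running time is polynomial in $1/\gamma$ and in the running time of the given learner.*

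We begin with two lemmas. A random pair $(x,y)\in X\times[-1,1]$ with marginal $\mathcal D$ defines a signed measure $\mu(S)=\mathbf E[y\,\mathbf I_{\{x\in S\}}]$, and $|\mu|\le\mathcal D$. For a point $z\in X$, which we call an *anchor*, put
$$b_f(z)=B_f(\mu,\delta_z)=\mathbf E\big[y\operatorname{sgn}(f(x)-f(z))\big].$$
The first lemma shows that a useful threshold is detected by a random anchor, even when $f$ has many ties.

**Lemma 1.** *For every $f$, we have $\|\mu\|_f^2\le\mu(X)^2+4\,\mathbf E_{z\sim\mathcal D}|b_f(z)|$.*

*Proof.* Fix $t$, and let $\mu_>$ and $\mu_\le$ be the restrictions of $\mu$ to $\{f>t\}$ and $\{f\le t\}$. Antisymmetry gives $B_f(\mu_\le,\mu_\le)=0$, so
$$\int b_f\,d\mu_\le=B_f(\mu,\mu_\le)=B_f(\mu_>,\mu_\le)=\mu_>(X)\,\mu_\le(X).$$
Therefore
$$\Big(\int h_{f,t}\,d\mu\Big)^2=\big(\mu_>(X)-\mu_\le(X)\big)^2=\mu(X)^2-4\int b_f\,d\mu_\le.$$
The claim follows from $|\mu_\le|\le\mathcal D$. □

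**Definition 4 (Auditor).** Let $0<\gamma\le\alpha$. An *$(\alpha,\gamma)$-auditor* for $\mathcal F$ draws examples $(x,y)\in X\times[-1,1]$ and returns a list of *tests* $h:X\to[-1,1]$. If $\|\mu\|_{\mathcal F}>\alpha$, then with probability at least $2/3$ some test satisfies $|\int h\,d\mu|\ge\gamma$.

The second lemma is the calibrated multiaccuracy construction of Gopalan et al. [14], stated for several labels. We include its proof for completeness.

**Lemma 2.** *Fix $\ell\ge2$. Let $(x,y)\in X\times\{1,\dots,\ell\}$ have marginal $\mathcal D$, and let $\nu_a(S)=\mathbf P\{x\in S,\,y=a\}$. With $\mathrm{poly}(1/\gamma)$ calls to an $(\alpha,\gamma)$-auditor, one can efficiently construct $p:X\to[0,1]^\ell$ with at most $(1+1/\alpha)^\ell$ level sets, called cells, such that the following holds with probability at least $9/10$. For every $a$, the measure $\mu_a=\nu_a-p_a\mathcal D$ satisfies*
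$$\|\mu_a\|_{\mathcal F}\le2\alpha\qquad\text{and}\qquad\sum_{\text{cells }C}|\mu_a(C)|\le2\alpha.$$

*Proof.* Maintain $q:X\to[0,1]^\ell$, initially zero, and let $p$ be $q$ rounded down to multiples of $\alpha$. The residual $\mu_a'=\nu_a-q_a\mathcal D$ is the signed measure of the label $\mathbf I_{\{y=a\}}-q_a(x)$. In each round, do the following for every $a$, using fresh examples.

1. Run the auditor $O(\log(2/\gamma))$ times on this residual, and collect its tests.
2. Estimate the numbers $\mu_a'(C)$ with total error at most $\gamma/8$. Add the test that equals the sign of the estimate on each cell. Its integral is at least $\sum_C|\mu_a'(C)|-\gamma/4$.
3. Estimate the integral of every test to within $\gamma/8$.

If all estimates in step 3 have absolute value below $5\gamma/8$, stop. Otherwise we have found $a$ and, after a possible change of sign, a test $h$ with $\int h\,d\mu_a'\ge\gamma/2$. Replace $q_a$ by $q_a+\gamma h/2$, clipped to $[0,1]$.

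Let $\eta_a(x)=\mathbf P\{y=a\mid x\}$. The potential $\sum_a\mathbf E(\eta_a-q_a)^2$ is initially at most one, and each update lowers it by at least $\gamma^2/4$. So $4/\gamma^2+1$ rounds suffice. With polynomial sample sizes, all estimates and repeated audits in these rounds succeed with probability at least $9/10$.

On stopping, every test has integral below $3\gamma/4$ in absolute value. Hence $\|\mu_a'\|_{\mathcal F}\le\alpha$ and $\sum_C|\mu_a'(C)|\le\gamma\le\alpha$. Replacing $q$ by $p$ adds at most $\alpha$ to each quantity. □

*Proof (of Theorem 1).* Choose a rational $\alpha$ with $\sqrt{80\epsilon/\kappa}\le\alpha\le9\sqrt{\epsilon/\kappa}$. We construct an $(\alpha,\gamma/2)$-auditor.

Given an anchor $z$ and $\lambda\in(0,\frac12]$, define distributions $P_+$ and $P_-$ as follows. To sample from $P_\pm$, draw $(x,y)$, output $x$ with probability $\lambda(1\pm y)$, and otherwise output $z$. Writing $\nu=\mu-\mu(X)\delta_z$, we have
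$$P_\pm=\delta_z+\lambda(\mathcal D-\delta_z)\pm\lambda\nu.$$
By bilinearity and antisymmetry, every $f$ satisfies
$$B_f(P_+,P_-)=2\lambda\,b_f(z)+2\lambda^2B_f(\nu,\mathcal D-\delta_z).\tag{3}$$

The auditor begins its list with the constant test $1$. It then draws $O(1+1/\alpha^2)$ anchors from $\mathcal D$. For each anchor, each $\lambda\in\{\frac14,\frac12\}$, and each ordering $(P,P')$ of the pair $P_+,P_-$, it runs the weak learner with
$$\mathcal D_K=P,\qquad\mathcal D_1=\dots=\mathcal D_{K-1}=P'.$$
For these distributions, $R(f)=\frac12-\frac\kappa2B_f(P,P')$. For each returned $g$, the auditor draws $O(1/\gamma)$ points $x'$ from $P'$ and lists the tests $\operatorname{sgn}(g(\cdot)-g(x'))$.

Suppose that $\|\mu\|_f>\alpha$ for some $f\in\mathcal F$. If $|\mu(X)|>\alpha/2$, the constant test succeeds. Otherwise Lemma 1 gives $\mathbf E|b_f(z)|\ge3\alpha^2/16$. Since $|b_f|\le1$, an anchor satisfies $|b_f(z)|\ge\alpha^2/8$ with probability at least $\alpha^2/16$.

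Fix such an anchor, and denote the right side of (3) by $Q(\lambda)$. Then
$$4Q(\tfrac14)-Q(\tfrac12)=b_f(z).$$
So in one of the four runs for this anchor, $B_f(P,P')\ge\alpha^2/40$. In that run $R(f)\le\frac12-\epsilon$, and with probability at least $2/3$ the output satisfies
$$2\gamma\le B_g(P,P')=\mathbf E_{x'\sim P'}\int\operatorname{sgn}\big(g(x)-g(x')\big)\,d(P-P')(x).$$
The inner integral is at most $2$, so it is at least $\gamma$ with probability at least $\gamma/2$ over $x'$. For the corresponding test $h$,
$$\gamma\le2\lambda\Big|\int h\,d\nu\Big|\le\Big|\int h\,d\mu\Big|+|\mu(X)|.$$
Thus either $h$ or the constant test succeeds. With sufficiently large constants in the numbers of draws, we have the required auditor.

Now take a binary classification problem, and apply Lemma 2 with the two labels $+$ and $-$. Let $h$ be $1$ where $p_+\ge p_-$ and $-1$ elsewhere. It is constant on cells. For every $h'\in\mathcal H(\mathcal F)$,
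$$\mathbf E[yh(x)]\ge\mathbf E|p_+-p_-|-4\alpha\ge\mathbf E[(p_+-p_-)h']-4\alpha\ge\mathbf E[yh'(x)]-8\alpha.$$
The excess error of $h$ is therefore at most $4\alpha$. □

The anchor has a precursor in [1], where hardness for linear functions is proved by placing one negative example at the origin. That reduction needs a proper learner, since an arbitrary hypothesis can simply rank the origin last. Placing the anchor in both distributions removes this option.

*Example 1 (Lexicographic rankings).* On $\{0,1\}^d$, consider the functions $\sum_{k=1}^d2^{-k}l_k(x)$, where $l_1,\dots,l_d$ are literals of distinct variables in any order. Every conjunction is a threshold of such a function. By Theorem 1, efficient weak ranking for this class would give efficient agnostic learning of conjunctions, and hence polynomial-time PAC learning of DNF formulas [17]. The latter is impossible under the random satisfiability assumption of [18].

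We next show that the square root is necessary. Call a reduction *black-box* if it is not told $\mathcal F$, and uses the ranking learner only by submitting samples and evaluating the hypotheses returned. If the learner takes $N$ examples of each label, we allow the reduction $\mathrm{poly}(N)$ examples and calls, for fixed $\epsilon$, and unlimited time. The reduction in Theorem 1 is black-box.

**Theorem 2.** *Let $K=2$ and $\epsilon=2/k^2$, where $k$ is a positive multiple of $4$. For every black-box reduction and all large $N$, there are a class on $\{0,1\}^N$, an $\epsilon$-ranking learner for it taking $N$ examples of each label, and a classification problem on which the reduction has expected excess error at least $\sqrt{\epsilon/8}-o(1)$.*

*Proof.* For $0\le j\le k$, put $r_j=2(-1)^j\min(j,k-j)/k^2$. Define a signed measure on $\{1,\dots,k\}$ by $\mu(j)=(r_{j-1}-r_j)/2$. It has total mass zero, and $|\mu(j)|\le1/k$. Let $U$ be uniform on this set, and let $B$ be the form associated with its usual order. Then
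$$\mu(\{i>j\})-\mu(\{i\le j\})=r_j,\qquad|B(\mu,\delta_j)|=\frac{|r_{j-1}+r_j|}2=\frac1{k^2}.\tag{4}$$

*The problem.* Choose $f:\{0,1\}^N\to\{1,\dots,k\}$ uniformly at random, and let $\mathcal F=\{f\}$. Let $x$ be uniform and $\mathbf E[y\mid x]=k\mu(f(x))$. Since $r_{k/2}=1/k$, the classifier $h_{f,k/2}$ has error $\frac12-\frac1{2k}$ on average over $f$.

*The learner.* Let $\hat P$ and $\hat Q$ be the empirical distributions of the submitted positive and negative examples. Call $x$ *heavy* if $\hat P(x)+\hat Q(x)\ge N^{-1/2}$, and *light* otherwise. Make each heavy point a block, and put all light points in one further block. On block $C$, set
$$g=\frac{\hat P(C)}{\hat P(C)+\hat Q(C)},\qquad\text{with }0/0=0.$$
The learner returns $g$ if $B_g(\hat P,\hat Q)\ge B_f(\hat P,\hat Q)-3/k^2$, and returns $f$ otherwise.

Each threshold of $g$ is a set of at most $2\sqrt N$ points or the complement of one. These sets have VC dimension $O(\sqrt N)$. By uniform convergence and (2), with probability $1-o(1)$ the empirical values of $B_f$ and $B_g$ are within $o(1)$ of their true values, for any underlying distributions. So for large $N$ this is an $\epsilon$-ranking learner for $\{f\}$.

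*The reduction does not see $f$.* Run the reduction against a dummy learner that always returns $g$. Condition on its coins and examples, whose instances are distinct with probability $1-o(1)$. All its calls are now fixed. The values $f(x)$ are independent, with laws $U+y_x\mu$, where $y_x$ is the observed label of $x$, or zero if $x$ was not drawn.

Fix one call, and condition also on $f$ at its heavy points. For distinct light points $x,x'$, the expectation of $\operatorname{sgn}(f(x)-f(x'))$ is $(y_x-y_{x'})B(\mu,U)$. If $x$ is light and $x'$ is heavy, it is $B(U,\delta_{f(x')})+y_xB(\mu,\delta_{f(x')})$. By (4), the expectation is in every case within $2/k^2$ of a value $s(C,C')\in[-1,1]$ that is an antisymmetric function of the two blocks. Consequently,
$$\mathbf E\,B_f(\hat P,\hat Q)\le\frac12\sum_{C,C'}\big|\hat P(C)\hat Q(C')-\hat P(C')\hat Q(C)\big|+\frac2{k^2}=B_g(\hat P,\hat Q)+\frac2{k^2}.$$

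Changing $f$ at a light point $x$ changes $B_f(\hat P,\hat Q)$ by at most $2(\hat P(x)+\hat Q(x))$. The squares of these bounds sum to at most $8/\sqrt N$. By McDiarmid's inequality, the actual learner returns $f$ on this call with probability at most $\exp(-\sqrt N/(4k^4))$. A union bound shows that the actual and dummy runs agree with probability $1-o(1)$.

In the dummy run, the conditional mean label of every undrawn instance is zero. The output therefore has expected error at least $\frac12-o(1)$. Its expected excess error is at least $\frac1{2k}-o(1)=\sqrt{\epsilon/8}-o(1)$, and some fixed $f$ attains this bound. □

## 5 From Classification to Ranking

**Theorem 3.** *For every $\Omega$ and $\mathcal F$, an $\epsilon$-classification learner for $\mathcal F$ can be converted into a $10K^2\epsilon$-ranking learner for $\mathcal F$ with $\mathrm{poly}(1/\epsilon)$ calls.*

*(i) If $\Omega$ has rank two, the running time is polynomial in $1/\epsilon$ and in that of the given learner. Otherwise there is an additional term $\exp(\mathrm{poly}(1/\epsilon))$, independent of $\mathcal F$.*

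*(ii) If $K=2$, the output $g$ also satisfies the following with probability at least $2/3$. For every $h\in\mathcal H(\mathcal F)$, some randomized threshold of $g$ has false positive and false negative rates that each exceed those of $h$ by at most $24\epsilon$.*

*Proof.* The classification learner gives a $(3\epsilon,\epsilon)$-auditor. Round each $y$ randomly to $\pm1$, preserving its mean, and run the learner on both $y$ and $-y$. The guarantee follows because the error of a classifier $h$ on $y$ is $\frac12-\frac12\int h\,d\mu$.

Apply Lemma 2 with $\alpha=3\epsilon$, taking $y$ uniform on $\{1,\dots,K\}$ and $x\sim\mathcal D_y$. Put $\tilde{\mathcal D}_a=Kp_a\mathcal D$, a measure of mass at most $K$, and define
$$\tilde A(f)=\sum_{a>b}c_{ab}B_f(\tilde{\mathcal D}_a,\tilde{\mathcal D}_b)=\frac{K^2}2\,\mathbf E_{x,x'\sim\mathcal D}\big[p(x)^{\top}\Omega\,p(x')\operatorname{sgn}(f(x)-f(x'))\big].$$
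If $f\in\mathcal F$, or if $f$ is constant on cells, then $\|\mathcal D_a-\tilde{\mathcal D}_a\|_f\le2K\alpha$. Changing one argument of $B_f$ at a time and using (2) gives
$$|A(f)-\tilde A(f)|\le2K\alpha(1+K)\le3K^2\alpha.$$
It therefore suffices to find a function $g$, constant on cells, that maximizes $\tilde A$ over all functions to within $\alpha$. Its excess ranking error is at most $(3K^2+\frac12)\alpha\le10K^2\epsilon$.

Suppose first that $\Omega$ has rank two. Put $u_a=\Omega_{a1}$ and $v_a=\Omega_{Ka}$. These are nonnegative, and $u_a+v_a>0$. Equation (1) gives
$$c_{K1}\,p^\top\Omega\,p'=(u\cdot p)(v\cdot p')-(v\cdot p)(u\cdot p').$$
As in [15], take $g=(u\cdot p)/(u\cdot p+v\cdot p)$, with $0/0=0$. Whenever $p(x)^\top\Omega\,p(x')$ is nonzero, it has the same sign as $g(x)-g(x')$. So $g$ maximizes $\tilde A$ exactly.

For general $\Omega$, take any $f$ and any cell $C$. Pairs inside $C$ contribute nothing, because $p^\top\Omega p=0$. With $f$ fixed outside $C$, the objective therefore has the form $\mathrm{const}+\int_C\psi(f(x))\,d\mathcal D(x)$. Making $f$ a suitable constant on $C$ does not decrease it. Do this for each cell in turn, and break ties between cells at random, which preserves the objective in expectation. Hence some strict order of the cells is optimal. Estimating the cell probabilities to inverse polynomial accuracy and trying every order gives the required $g$. This proves (i).

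For (ii), we have $g=p_2/(p_1+p_2)$. By the Neyman–Pearson lemma, some randomized threshold of $g$ has both error masses no larger than those of $h$ under $(\tilde{\mathcal D}_1,\tilde{\mathcal D}_2)$. Passing to $(\mathcal D_1,\mathcal D_2)$ changes each error mass of either rule by at most $4\alpha$, and $8\alpha=24\epsilon$. □

Theorems 1 and 3 together give our first main result.

**Corollary 1.** *If $\Omega$ has rank two, and in particular in the bipartite case, the following are equivalent for every graded class $\mathcal F$:*

*(i) $\mathcal F$ is efficiently weakly learnable for ranking;*

*(ii) $\mathcal F$ is efficiently learnable for ranking;*

*(iii) $\mathcal F$ is efficiently learnable for classification.*

*For every $\Omega$, (ii) and (iii) are equivalent if running times of the form $\varphi(\epsilon)\,\mathrm{poly}(d)$, with $\varphi$ arbitrary, are allowed.*

By Theorem 3(ii), efficient weak learning of the AUC even yields a single ranking whose ROC curve approximately dominates the ROC curve of every function in the class.

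*Example 2 (Functions with few modes).* Let $\mathcal F_d$ consist of the functions on $\{1,\dots,2^d\}$ for which every set $\{f>t\}$ is a union of at most $d$ intervals. Such unions are efficiently agnostically learnable by dynamic programming [17]. So $\mathcal F$ is efficiently learnable for bipartite ranking. The sufficient condition of [1] does not cover this class. Already a unimodal function can interleave $n$ points to the left of its mode with $n$ points to the right in $\binom{2n}n$ ways, so the rank-shatter coefficients grow exponentially for $n<2^{d-1}$.

## 6 Limits of the Equivalence

We now show that the superpolynomial term in Theorem 3 is unavoidable.

**Definition 5 (Rich Class).** A graded class is *rich* if, given $N$, one can find in time $\mathrm{poly}(N)$ a value $d\le\mathrm{poly}(N)$ and $N$ points of $X_d$ on which $\mathcal F_d$ induces all $N!$ strict orders.

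Linear functions are rich, as is the class in Example 2. So is the class of all functions on $\{1,\dots,d\}$, which is learnable for classification by a majority vote at each point.

**Theorem 4.** *Suppose that $\Omega$ has rank at least four and $\mathrm{RP}\ne\mathrm{NP}$. Then no rich class is efficiently learnable for ranking.*

The proof shows that it is hard to order vectors in $\mathbb R^4$ so as to maximize
$$\Phi=\sum_{v\text{ before }v'}\omega(v,v'),\qquad\omega(v,v')=(v_1v_2'-v_2v_1')+(v_3v_4'-v_4v_3').$$
We call the two summands of $\omega$ its *first-plane* and *second-plane* terms. A related objective occurs in the computation of symplectic capacities, which is NP-hard when the dimension is unbounded [19]. Here the dimension must be four.

*Proof (of Theorem 4).* We reduce from vertex cover. Let $G$ have vertices $1,\dots,n$ and $m$ edges, and let $\tau$ be the size of a smallest cover. Call its $s=n+m$ vertices and edges *items*.

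*Step 1: A placement problem.* Arrange $S=2s$ slots in a row. For $i=1,\dots,n$ in turn, list:

- a left slot owned by vertex $i$, with bonus $0$;
- for each edge $e$ containing $i$, a slot owned by $e$, with bonus $2i-n-1$;
- a right slot owned by vertex $i$, with bonus $-1$.

Write $o(k)$ and $\beta_k$ for the owner and bonus of slot $k$, so that $|\beta_k|\le n$. A *placement* puts each item in one of its two slots. Its value is the sum of the bonuses collected and one term for every edge–vertex pair. That term is $+1$ if the edge comes first, and $-1$ otherwise.

Let $\sigma_i=1$ if vertex $i$ takes its right slot, and $\sigma_i=-1$ otherwise. An edge placed at its endpoint $i$ contributes
$$(2i-n-1)+(n-i)-(i-1)+\sigma_i=\sigma_i.$$
For $C=\{i:\sigma_i=1\}$, the best placement of the edges thus has value
$$m-2\,\#\{\text{edges not covered by }C\}-|C|.$$
Adding an endpoint of an uncovered edge to $C$ increases this value. The optimum is therefore $m-\tau$.

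*Step 2: Vectors in four dimensions.* Let $\zeta=1/(20s^2)$ and $\theta=\zeta/(2s)$. Give each item $j$ a rational unit vector $u_j\in\mathbb R^2$, within $\zeta$ of $(1,0)$ for an edge and within $\zeta$ of $(0,1)$ for a vertex, with pairwise distances at least $\theta$. For example, number the items $1,\dots,s$, take $(1-t^2,2t)/(1+t^2)$ with $t=j\theta$, and swap the coordinates for vertices.

Let $u^\perp$ denote the clockwise quarter turn of $u$, so that $\det(u^\perp,u')=u\cdot u'$. Put $L=10s/\theta^2$ and
$$z_0=\tfrac12\sum_ju_j,\qquad z_k=\tfrac12(L+\beta_k)\,u_{o(k)}^\perp\quad(1\le k\le S),\qquad z_{S+1}=-z_0.$$
The instance consists of *frame vectors* and *item vectors*,
$$F_k=\big(1,\;M(2k-S-2),\;z_k-z_{k-1}\big)\quad(1\le k\le S+1),\qquad I_j=(\xi,\,0,\,u_j).$$
Here $M$ is the least integer exceeding $s^2$ plus the sum of the absolute values of all second-plane terms, and $\xi=1/(20sMS(S+1))$. Both $M$ and $1/\xi$ are polynomial in $s$. Every vector has first coordinate at least $\xi$. Their sum is $(T,0,0,0)$, where $T=S+1+s\xi$.

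Define $\Phi^0$ from $\Phi$ by two changes. Drop the first-plane terms between items and frame vectors. In the terms between two items, replace each $u_j$ by the nearby vector $(1,0)$ or $(0,1)$. Each change alters the total by at most $1/20$, so $|\Phi-\Phi^0|\le1/10$ for every order.

Consider an order maximizing $\Phi^0$. The first-plane term of $(F_k,F_l)$ is $2M(l-k)$. Any inversion of the frame therefore loses at least $4M$, which is more than all second-plane terms can recover. So the frame appears in increasing order. Let $\Phi_F$ be the total contribution of pairs of frame vectors in that order.

An item $j$ preceded by exactly $k$ frame vectors has total interaction with the frame equal to
$$\det(z_k-z_0,u_j)+\det(u_j,z_{S+1}-z_k)=2\det(z_k,u_j).$$
There are three cases.

- If $j$ owns slot $k$, the interaction is $L+\beta_k\ge L-n$.
- If another item owns slot $k$, it is at most $(L+n)(1-\theta^2/2)\le L+n-5s$.
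- If $k=0$ or $k=S+1$, it is at most $s$.

Moving a misplaced item to one of its own slots thus gains at least $3s$. It changes the terms between items by at most $2s$. Hence every item occupies one of its own slots. For such orders, $\Phi^0$ equals $\Phi_F+sL$ plus the value of the placement. We conclude that
$$\big|\max\Phi-(\Phi_F+sL+m-\tau)\big|\le\tfrac1{10}.\tag{5}$$

*Step 3: Distributions.* Let $e_1\in\mathbb Q^K$ be the all-ones vector. The last entry of $\Omega e_1$ is positive, so some $e_2\in\mathbb Q^K$ has $e_1^\top\Omega e_2=1$. On the $\Omega$-orthogonal complement of these two vectors, the form has rank at least two. Choose rational $e_3,e_4$ in that complement with $e_3^\top\Omega e_4=1$. These four vectors depend only on $\Omega$.

For each of the $3s+1$ vectors $v$ of Step 2, put
$$p_v=\frac{\Lambda v_1e_1+\Lambda^{-1}v_2e_2+v_3e_3+v_4e_4}{\Lambda T}.$$
Since $v_1\ge\xi$ and all coordinates are polynomially bounded, an integer $\Lambda$ of polynomial magnitude makes every $p_v$ nonnegative. Moreover,
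$$\sum_vp_v=e_1,\qquad p_v^\top\Omega\,p_{v'}=\frac{\omega(v,v')}{(\Lambda T)^2}.$$

By richness, choose points $x_v$ on which the class induces every strict order, and let $\mathcal D_a(x_v)=(p_v)_a$. These are probability distributions. If $f$ has no ties on the points, then $(\Lambda T)^2A(f)$ is the value of $\Phi$ when they are listed by decreasing $f$. If $f$ has ties, it is an average of such values.

Run an efficient ranking learner with $\epsilon=1/(8\Lambda^2T^2)$. When it succeeds, its output $g$ satisfies
$$\max\Phi-\tfrac14\le(\Lambda T)^2A(g)\le\max\Phi.$$
We can compute $A(g)$ exactly, and then recover the integer $\tau$ from (5) by rounding. This puts NP in BPP, which implies $\mathrm{RP}=\mathrm{NP}$. □

Combining Corollary 1 with Theorem 4, applied to the class of all functions on $\{1,\dots,d\}$, gives our second main result.

**Corollary 2.** *Assume $\mathrm{RP}\ne\mathrm{NP}$. Efficient learnability for ranking and for classification coincide for all graded classes if and only if $\Omega$ has rank two. With equal costs, they coincide if and only if $K\le3$.*

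We finish with proper learning, which is the model used in [1].

**Theorem 5.** *Let $K=2$. For graded classes of injective functions, efficient proper learnability for ranking implies efficient proper learnability for classification. If $\mathrm{RP}\ne\mathrm{NP}$, the converse fails for such classes.*

*Proof.* Take $\epsilon\le1/4$, and let $h_{f,t}$ be within $\epsilon$ of optimal for a given classification problem. Draw $O(1/\epsilon)$ anchors. With high probability, either $\mathcal D(f\le t)\le\epsilon$, or some anchor $z$ has $f(z)\le t$ and $\mathcal D(f(z)<f\le t)\le\epsilon$. So a constant classifier or some $h_{f,f(z)}$ is within $2\epsilon$ of optimal.

For each anchor, run the proper $\epsilon$-ranking learner on $\mathcal D_2=P_+$ and $\mathcal D_1=P_-$, with $\lambda=\sqrt\epsilon$. The last term of (3) has absolute value at most $8\lambda^2$. A successful output $g$ therefore satisfies
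$$b_g(z)\ge b_f(z)-8\lambda-\epsilon/\lambda=b_f(z)-9\sqrt\epsilon.$$
Injectivity gives $b_f(z)=\int h_{f,f(z)}\,d\mu+\mu(\{z\})$, and likewise for $g$. Thus the error of $h_{g,g(z)}$ exceeds that of $h_{f,f(z)}$ by $O(\sqrt\epsilon)$. Repetition and validation give a proper classification learner.

For the converse, let $X_d$ consist of the vertices and edges of the complete graph on $\{1,\dots,d\}$. Let $\mathcal F_d$ contain the injective functions that rank each edge below both its endpoints. Its threshold sets are exactly the sets that contain the endpoints of each edge they contain. Minimizing empirical classification error over these sets is a maximum-weight closure problem, solvable by a minimum cut [20]. Since $|X_d|\le d^2$, the class is efficiently properly learnable for classification.

For ranking, we reduce from minimum linear arrangement, which is NP-hard [21]. The same starting point is used for scheduling with precedence constraints [22]. Given a graph on $\{1,\dots,d\}$ with edge set $E$, let $\mathcal D_1$ be uniform on the vertices. Let $\mathcal D_2$ give mass $2/d^2$ to each edge of $E$, and mass $(d-\deg i)/d^2$ to vertex $i$.

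Suppose vertex $i$ has position $\pi(i)$ among the vertices, counted from the top. It is best to put each edge below its lower endpoint and above the next vertex. Then
$$d^3R=2\sum_{ij\in E}\max(\pi(i),\pi(j))+\sum_i(d-\deg i)\big(\pi(i)-\tfrac12\big)=\sum_{ij\in E}|\pi(i)-\pi(j)|+|E|+\frac{d^3}2.$$
A proper ranking learner with $\epsilon=1/(2d^3)$ would therefore find a minimum linear arrangement. □

## 7 Conclusion and Open Questions

With arbitrary hypotheses, agnostic bipartite ranking is tractable for exactly the classes for which agnostic classification is tractable. With more labels, the only additional difficulty is to put an explicit list of cells in the best order. That task is a sort when the cost matrix has rank two, and is NP-hard otherwise.

Several questions remain. First, Theorem 2 concerns black-box reductions. Is there an explicit class for which the square-root loss reflects a gap between the best efficient algorithms? Second, does proper ranking imply proper classification when the functions may have ties? Third, for cost matrices of rank at least four, what is the best possible dependence of the running time on $\epsilon$? Finally, is there a similar dichotomy for losses that depend on lists of more than two instances?

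## References

1. Agarwal, S., Roth, D.: Learnability of bipartite ranking functions. In: COLT (2005) 16–31
2. Cortes, C., Mohri, M.: AUC optimization vs. error rate minimization. In: Advances in Neural Information Processing Systems 16 (2004)
3. Clémençon, S., Lugosi, G., Vayatis, N.: Ranking and empirical minimization of U-statistics. Annals of Statistics **36** (2008)
4. Balcan, M.-F., Bansal, N., Beygelzimer, A., Coppersmith, D., Langford, J., Sorkin, G.B.: Robust reductions from ranking to classification. Machine Learning **72** (2008)
5. Ailon, N., Mohri, M.: An efficient reduction of ranking to classification. In: COLT (2008)
6. Kotłowski, W., Dembczyński, K., Hüllermeier, E.: Bipartite ranking through minimization of univariate loss. In: ICML (2011)
7. Agarwal, S.: Surrogate regret bounds for bipartite ranking via strongly proper losses. Journal of Machine Learning Research **15** (2014)
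8. Narasimhan, H., Agarwal, S.: On the relationship between binary classification, bipartite ranking, and binary class probability estimation. In: NIPS (2013)
9. Long, P.M., Servedio, R.A.: Boosting the area under the ROC curve. In: NIPS (2007)
10. Kalai, A.T., Kanade, V.: Potential-based agnostic boosting. In: NIPS (2009)
11. Feldman, V.: Distribution-specific agnostic boosting. In: Innovations in Computer Science (2010)
12. Hébert-Johnson, Ú., Kim, M.P., Reingold, O., Rothblum, G.N.: Multicalibration: calibration for the (computationally-identifiable) masses. In: ICML (2018)
13. Gopalan, P., Kalai, A.T., Reingold, O., Sharan, V., Wieder, U.: Omnipredictors. In: ITCS (2022)
14. Gopalan, P., Hu, L., Kim, M.P., Reingold, O., Wieder, U.: Loss minimization through the lens of outcome indistinguishability. In: ITCS (2023)
15. Uematsu, K., Lee, Y.: Statistical optimality in multipartite ranking and ordinal regression. IEEE Transactions on Pattern Analysis and Machine Intelligence **37** (2015)
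16. Cohen, W.W., Schapire, R.E., Singer, Y.: Learning to order things. Journal of Artificial Intelligence Research **10** (1999) 243–270
17. Kearns, M.J., Schapire, R.E., Sellie, L.M.: Toward efficient agnostic learning. Machine Learning **17** (1994) 115–141
18. Daniely, A., Shalev-Shwartz, S.: Complexity theoretic limitations on learning DNF's. In: COLT (2016)
19. Leipold, K., Vallentin, F.: Computing the EHZ capacity is NP-hard. Proceedings of the American Mathematical Society, Series B (2024)
20. Picard, J.-C.: Maximal closure of a graph and applications to combinatorial problems. Management Science **22** (1976)
21. Garey, M.R., Johnson, D.S., Stockmeyer, L.: Some simplified NP-complete graph problems. Theoretical Computer Science **1** (1976)
22. Lawler, E.L.: Sequencing jobs to minimize total weighted completion time subject to precedence constraints. Annals of Discrete Mathematics **2** (1978)
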